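\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\bN}{\mathbf{N}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\dd}{\mathrm{d}}
\DeclareMathOperator{\sech}{sech}

\begin{document}

\title{A Tractability Threshold for the Functional\\ Sum-Product Algorithm on Kinetic Ising Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the cost of the functional sum-product algorithm (FSPA), in the form known in physics as the dynamic cavity method, for a basic non-Gaussian model: binary waveforms of length $K$ that follow the parallel Glauber dynamics of a ferromagnet on a \emph{fixed} graph, driven by arbitrary time-varying fields.
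The FSPA converges in $K$ iterations, but its messages have $4^K$ entries.
If the matrix of coupling gains satisfies $\rho(\bN)<1$, the counterpart of walk-summability, its means can be computed to within $\epsilon$ in time polynomial in the input length and $1/\epsilon$.
Our main result is a converse.
For every $\delta>0$, if $\rho(\bN)\ge1+\delta$, then approximating these means to within a \emph{constant} is \#P-hard, on every graph without $4$-cycles whose maximum degree is large enough and within a fixed factor of its average degree.
This holds at fixed positive temperature, and although the exact marginals on the same graph take $O(K)$ operations.
If the temperature is part of the input, the problem on these graphs is PSPACE-complete.
The same threshold governs the prediction of this dynamics on large random lifts of these graphs.
\end{abstract}

\section{Introduction}\label{sec:intro}
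The sum-product algorithm (SPA)~\cite{KFL} is run on loopy factor graphs because it is cheap where exact inference is not.
Ranasinghe and de Abreu~\cite{RA} recently extended it to variables that are entire functions.
For Gaussian models, they showed that the resulting \emph{functional} SPA (FSPA) converges, for every discretization, if a matrix $\bN$ of coupling gains meets the walk-summability condition $\rho(\bN)<1$ of~\cite{MJW}.
They left non-Gaussian models, such as those with discrete symbols, open.

With $K$ samples per waveform, a Gaussian message consists of $O(K^2)$ numbers, whereas a message about two binary waveforms is a table of $4^K$.
This table is also the bottleneck of the dynamic cavity method~\cite{NB,KM}, i.e., the FSPA applied to the trajectories of a stochastic dynamics, which describes large sparse random networks exactly.
Can the output of the FSPA be obtained in time polynomial in $K$, by compressing its messages or by any other means?
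For the standard test case, the kinetic Ising ferromagnet with time-varying fields, we show that it can if $\rho(\bN)<1$.
We prove that, once $\rho(\bN)\ge1+\delta$, even a constant-error approximation is \#P-hard, on every graph without $4$-cycles that has large and comparable degrees.

Exact polynomial-time forms of the dynamic cavity method are known for linear Gaussian dynamics~\cite{TD} and for dynamics that never return to a state~\cite{ABDZ,LMZ}.
Recurrent dynamics are treated by finite-memory closures~\cite{DA} or by matrix-product messages~\cite{BDF,CB,FB}, which are often accurate, but come without a general bound on the cost of a given accuracy.
Classical hardness results for inference~\cite{Roth}, including the threshold for the hard-core model~\cite{Weitz,Sly}, encode a hard instance in a growing graph.
They do not apply to a fixed graph, where exact inference is easy.
For ferromagnets in equilibrium with nonnegative fields, the SPA is even efficient at all temperatures~\cite{Koehler}.
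Closest in spirit to our work are the hardness of quadratic dynamical systems on exponentially many types~\cite{ARV} and the power of nonlinear quantum mechanics~\cite{AL}, from which we take the idea of magnifying an exponentially small signal.
Both use freely designed, noiseless gates, whereas our couplings are fixed, equal and noisy.
To our knowledge, no hardness result was available for the dynamic cavity method.

We show that the fields can program the infinite tree on which the FSPA is exact.
The contributions are a \emph{register machine} that stores a counting problem in the correlations on this tree, at any noise level (Section~\ref{sec:machine}), and the \emph{tractability threshold}, whose hard side follows by amplifying these correlations, together with PSPACE-completeness when the temperature is an input (Section~\ref{sec:threshold}).
Large regular networks serve as an example (Section~\ref{sec:example}).

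\noindent\emph{Notation:} $\rho(\cdot)$ is the spectral radius, and that of a graph is the one of its adjacency matrix; $\partial i$ is the set of neighbors of $i$; and $1\{\cdot\}$ is an indicator.
Errors are additive, and \#P-hardness refers to polynomial-time Turing reductions.

\section{Binary Waveforms and the FSPA}\label{sec:model}
Let $G$ be a finite connected simple graph with $I$ vertices, adjacency matrix $\bA$, maximum degree $\Delta\ge2$ and $\Lambda\triangleq\rho(\bA)$.
Vertex $i$ carries a waveform of \emph{spins} $x_i(t)\in\{\pm1\}$, $t=1,\dots,K$, with $x_i(0)\triangleq0$.
Given the past, the spins at time $t$ are independent, with means
\begin{equation}\label{eq:dyn}
\psi_i(t)\triangleq\tanh\Big(h_i(t)+\beta\textstyle\sum_{j\in\partial i}x_j(t-1)\Big),
\end{equation}
where $\beta>0$ is the inverse temperature and $h_i(t)$ is the field.
The value $h_i(t)=-\infty$ clamps the spin to $-1$.

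We realize the dynamics with independent \emph{noises} $\xi_i(t)$, uniform on $[-1,1]$, by setting $x_i(t)=1$ if and only if $\xi_i(t)<\psi_i(t)$.
Copies that share their noises then preserve the order of their spins.
Flipping one neighbor changes a spin with probability at most $\theta\triangleq\tanh\beta$.
Hence, wherever two copies have the same field, their probabilities of disagreement obey
\begin{equation}\label{eq:dis}
p_i(t)\le\theta\textstyle\sum_{j\in\partial i}p_j(t-1).
\end{equation}
The gain matrix is thus $\bN\triangleq\theta\bA$, and, by analogy with~\cite{RA}, we call the model \emph{walk-summable} if $\rho(\bN)=\theta\Lambda<1$.

Take fair coin flips as the reference $\nu$ of every waveform.
The joint density is then the product of the factors
\begin{equation}
f_i(x_i,x_{\partial i})\triangleq\textstyle\prod_{t=1}^K\big(1+x_i(t)\psi_i(t)\big).
\end{equation}
As is standard~\cite{ABDZ,LMZ}, each edge $ij$ gets one variable node, the pair $(x_i,x_j)$, and the copies of $x_i$ are identified at $f_i$.
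The factor graph then has the shape of $G$, so the FSPA is exact if $G$ is a tree.
Its update is
\begin{equation}\label{eq:fspa}
\mu_{i\to j}(x_i,x_j)=\int f_i\textstyle\prod_{k\in\partial i\setminus\{j\}}\mu_{k\to i}(x_k,x_i)\,\nu(\dd x_k),
\end{equation}
and the belief of $x_i$ is the same integral with $k$ running over all of $\partial i$.
We start from unit messages and update in parallel.

The \emph{covering tree} of $G$ has as vertices the non-backtracking walks from a fixed vertex.
Each is a \emph{lift} of its endpoint, and inherits its field.
For an edge $uv$ of this tree, $\T_{u\to v}$ is the branch that contains $u$ once the edge is removed.
The following is essentially known~\cite{NB,KM}.

\begin{lemma}\label{lem:cover}
The FSPA is stationary after $K$ iterations.
The mean $m_i(t)$ of $x_i(t)$ under its belief is then the mean spin at any lift of $i$, for the dynamics~\eqref{eq:dyn} on the covering tree.
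For fixed $G$, it can be computed to $L$ bits in polynomial space, and also in time $2^{O(K)}$ times a polynomial, both polynomials being in $L$ and the input length.
\end{lemma}

\emph{Proof:} Unroll $\ell$ iterations of equation~\eqref{eq:fspa}.
The integrand is the density of the dynamics on a branch of depth $\ell$, driven by $x_j$ at the root and by fair coins at depth $\ell$.
Thus, $\mu_{i\to j}(\cdot,x_j)$ is the density of the root waveform, and likewise for the belief.
The root at time $t$ depends only on depths below $t$, which proves the first two claims.
Factors and messages lie in $[0,2^K]$, so an iteration multiplies rounding errors by at most $2^{O(K)}$, and $L+O(K^2)$ bits suffice.
Storing all tables gives the time bound, and evaluating the recursion depth-first gives the space bound.\hfill$\square$

\begin{definition}[Evaluation problem]\label{def:problem}
Fix $G$, and fix $\beta$ with $e^{2\beta}$ rational.
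Given a vertex $i$ and the numbers $e^{2h_j(t)}$, $t\le K$, as nonnegative rationals in binary, to \emph{evaluate the FSPA to within $\epsilon$} is to output $m_i(K)$ with an error of at most $\epsilon$.
\end{definition}

Means at earlier times are obtained by truncating the input.
Note that the \emph{exact} marginals on $G$ take $O(K)$ arithmetic operations, as the spins form a Markov chain on $2^I$ states.

\section{A Register Machine on the Covering Tree}\label{sec:machine}
\subsection{From Fields to Registers}
A \emph{schedule} specifies a set of \emph{active} vertices at each time, each with a \emph{net field}, which is zero unless stated.
Inactive vertices are clamped.
An active vertex receives its net field, plus $\beta$ for each neighbor that was clamped one step earlier.
It therefore reads only the neighbors that were active.
If it reads one spin $x$ at zero net field, it is a \emph{noisy copy}, with conditional mean $\theta x$.
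If it reads two spins, at net field $0$ or $\beta$, its conditional mean is
\begin{align}
\tanh\beta(x+y)&=\tfrac12\tanh(2\beta)\,(x+y),\label{eq:lin}\\
\tanh\beta(x+y+1)&=B(1+x+y)+Cxy,\label{eq:prod}
\end{align}
where $B\triangleq(\tanh3\beta+\theta)/4>0$ and $C\triangleq(\tanh3\beta-3\theta)/4<0$.

The closed walks at a vertex $p$, with backtracking steps cancelled, form a free group $\Gamma$.
Its elements $g$ label the lifts of $p$, and following a closed walk $c$ leads from $g$ to $gc$.

\begin{definition}[Bench]
A \emph{bench} with hub $p$ consists of an induced tree, made of five legs $p,q_r,s_r,s_r'$, $r=1,\dots,5$, and of two closed walks $a,b$ at $p$.
The walks have even length, avoid all $s_r,s_r'$ and their neighbors, and freely generate a subgroup of $\Gamma$.
\end{definition}

\begin{lemma}\label{lem:bench}
If an induced subgraph $G_1$ has no $4$-cycles and minimum degree at least $30$, then each of its vertices is the hub of a bench inside $G_1$.
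\end{lemma}

\emph{Proof:} Two vertices of $G_1$ have at most one common neighbor in $G_1$.
Grow the legs one vertex at a time.
When a neighbor is attached to $y$, each of the at most $14$ other chosen vertices rules out at most two candidates, itself and a common neighbor, so a choice remains.
Now delete the ten vertices $s_r,s'_r$ and their neighbors.
The hub survives, and every surviving vertex loses at most ten neighbors.
The component of $p$ thus has at least two independent cycles, so its closed walks form a free group of rank at least two.
Let $a$ and $b$ be two of its free generators, each traversed twice.\hfill$\square$

Each leg is either inactive or holds a \emph{register}.
An idle register is active at $s_r$ at even times and at $s_r'$ at odd times.
Its content is the family of spins $X(g)$, $g\in\Gamma$, on the lifts of $s_r$, one for each lift of the hub.
The following instructions take an even number of steps, during which the other registers idle.

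\emph{1)} \textsc{New}: Deactivate leg $r$ for one step, and then activate $s_r$ with a chosen net field.
The $X(g)$ become independent, with any chosen rational mean in $(-1,1)$.

\emph{2)} \textsc{Copy}: Deactivate leg $r'$, and let the active set move as $s_r$, $q_r$, $p$, $\{q_r,q_{r'}\}$, $\{s_r,s_{r'}\}$.

\emph{3)} \textsc{Shift}$(c)$, for $c\in\{a,b,a^{-1},b^{-1}\}$: Move from $s_r$ to $p$, along $c^{-1}$, and back to $s_r$.
The new $X(g)$ results from the old $X(gc)$ by a chain of noisy copies.

\emph{4)} \textsc{Merge}$(h)$: Move as $\{s_r,s_{r'}\}$, $\{q_r,q_{r'}\}$, $p$, $q_r$, $s_r$, with net field $h$ at $p$.

By the definition of a bench, no vertex reads an unintended spin.
A \emph{program} is a sequence of instructions.
The joint law of its registers is invariant under left multiplication in $\Gamma$.

\subsection{From Correlations to Counting}
Noise erases the content of a register within a few steps.
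The correlation of two registers, however, is a function on $\Gamma$, with $2^n$ values on the words $w\in\{a,b\}^n$, and noise only scales all of them by a known factor.
We compute with this function.

\begin{lemma}[Counting]\label{lem:count}
Fix a bench and any $\beta>0$ with $e^{2\beta}$ rational.
Given a graph $H$, one can construct in polynomial time a list of programs and a polynomially bounded integer $L$ with the following property.
The number of independent sets of $H$ can be recovered in polynomial time from the final means of one register, given to within $2^{-L}$.
\end{lemma}

\emph{Proof:} Let $H$ have vertices $1,\dots,n$ and edge set $E$.
Below, a \emph{known} number is a rational that is computable in polynomial time and does not depend on $g$ or $w$.

\emph{Filters.} Copy $X$ to a spare register, apply \textsc{Shift}$(a)$ to one copy and \textsc{Shift}$(b)$ to the other, and apply \textsc{Merge}$(0)$.
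Both copies take the same number of steps, moving or idle.
By equation~\eqref{eq:lin}, the conditional mean of the new $X(g)$ is therefore a known positive multiple of $X(ga)+X(gb)$.
Using \textsc{Shift}$(b)$ alone gives $X(gb)$ instead.
Let $W=W_1\cdots W_n$, with each $W_j$ equal to $\{a,b\}$ or $\{b\}$.
Applying the corresponding stages for $j=n,\dots,1$ \emph{filters $X$ by $W$}: the conditional mean of the result at $g$ is a known positive multiple of $\sum_{w\in W}X(gw)$.

\emph{Pairs.} Create $Y$ with mean zero, copy it to $X$, and filter $X$ by $W$.
Right after copying, $X(g)$ and $Y(g')$ have correlation $\theta^41\{g=g'\}$, and afterwards the two registers use disjoint noises.
Distinct words are distinct elements of $\Gamma$.
We thus obtain a \emph{$W$-pair}: two zero-mean registers, independent of all others, with
\begin{equation}\label{eq:pair}
\E\{X(g)Y(gw)\}=\gamma\,1\{w\in W\},\quad w\in\{a,b\}^n.
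\end{equation}
The known number $\gamma>0$ depends on $W$ only through $|W|$.

\emph{Products.} For two further registers $U$ and $V$, let $Q(w)\triangleq\E\{U(g)V(gw)\}$.
A \emph{$W$-step} creates a $W$-pair, and then merges $X$ into $U$ and $Y$ into $V$, by \textsc{Merge}$(\beta)$.
Condition on the four registers just before the merges.
The new $U(g)$ and $V(gw)$ are then independent and, by equation~\eqref{eq:prod}, have means
\begin{equation}
\begin{aligned}
&(\alpha_0+\alpha_1U)+X(\alpha_1+\alpha_2U)&&\text{at }g,\\
&(\alpha_0'+\alpha_1'V)+Y(\alpha_1'+\alpha_2'V)&&\text{at }gw,
\end{aligned}
\end{equation}
with known coefficients, $\alpha_1,\alpha_1'>0$ and $\alpha_2,\alpha_2'<0$.
Multiply these two lines and average.
As the pair is centered and independent of $(U,V)$, the new correlation is
\begin{equation}\label{eq:step}
\big(\alpha_1\alpha_1'+\gamma\alpha_2\alpha_2'\,1\{w\in W\}\big)\,Q(w)
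\end{equation}
plus terms that depend on $(U,V)$ only through their means.
The new means depend only on the old means.
Idling multiplies $Q$ and the means by known powers of $\theta$.

\emph{The programs.} We compare two runs.
In run~$1$, $(U,V)$ starts as an $\{a,b\}^n$-pair.
In run~$0$, it starts as two independent zero-mean registers.
The means agree, and the difference $Q_1(w)-Q_0(w)$ is a known positive constant.
For each edge $jj'\in E$, both runs perform $k$ steps with $W=\{w:w_j=w_{j'}=b\}$.
The means continue to agree.
By equation~\eqref{eq:step}, each step therefore multiplies $Q_1-Q_0$ by a known positive number and by $1+\tau\,1\{w\in W\}$, where $\tau\triangleq\gamma\alpha_2\alpha_2'/(\alpha_1\alpha_1')>0$ is the same for all edges.

Finally, both runs filter $V$ by $\{a,b\}^n$, and merge it into $U$ by \textsc{Merge}$(\beta)$.
Only the product term of equation~\eqref{eq:prod} differs between them, so the final means of $U$ satisfy
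\begin{equation}\label{eq:count}
M_1-M_0=\kappa_k\textstyle\sum_{w\in\{a,b\}^n}(1+\tau)^{k\,e(w)},
\end{equation}
where $\kappa_k\ne0$ is known, and $e(w)$ counts the edges of $H$ with the letter $b$ at both ends.
At most five registers are in use at any time.

The right side of equation~\eqref{eq:count} is a rational with a known denominator of polynomial length.
Polynomially many bits of $M_0$ and $M_1$ thus determine it exactly.
Taking $k=0,\dots,|E|$ evaluates the polynomial $\sum_wz^{e(w)}$ at $|E|+1$ distinct points.
Interpolation, as in~\cite{Valiant}, yields its constant term, which is the number of independent sets of $H$.\hfill$\square$

\section{The Tractability Threshold}\label{sec:threshold}
\subsection{Walk-Summable Models}
\begin{theorem}[Cost of accuracy]\label{thm:easy}
Fix $G$ and $\beta$.
\textup{1)} If $\rho(\bN)<1$, the FSPA can be evaluated to within $\epsilon$ in time polynomial in the input length and $1/\epsilon$.
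\textup{2)} If $G$ has a bench, then, however small $\beta>0$ is, evaluating it to within $2^{-L}$, with $L$ given in unary, is \#P-hard.
\end{theorem}

\emph{Proof:} Part 1) is the usual Dobrushin argument, cf.~\cite{Hayes}.
Discard all fields before time $K-\ell$.
By equation~\eqref{eq:dis} on the covering tree, $m_i(K)$ changes by at most $2(\bN^\ell\mathbf 1)_i\le2\sqrt I\rho(\bN)^\ell$.
Choose $\ell=O(1+\log(1/\epsilon))$, and apply Lemma~\ref{lem:cover} to the shortened input.
Part 2) follows from Lemmas~\ref{lem:cover} and~\ref{lem:count}, since counting independent sets is \#P-complete~\cite{Valiant,PB}.\hfill$\square$

\subsection{Hardness Beyond Walk-Summability}
In a walk-summable model, the hardness is thus confined to the low-order digits of the beliefs.
Our main result is that it reaches the leading digit just above the threshold.

\begin{theorem}[Hardness at constant error]\label{thm:hard}
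For all $\delta\in(0,1]$ and $D\ge1$, there are $\Delta_0$ and $\epsilon_0>0$ with the following property.
Let $G$ be any fixed graph without $4$-cycles such that $\Delta_0\le\Delta\le D\Lambda$, and fix any $\beta$, with $e^{2\beta}$ rational, such that $\rho(\bN)\ge1+\delta$.
Then evaluating the FSPA to within $\epsilon_0$ is \#P-hard.
\end{theorem}

As $\Lambda$ is at least the average degree, regular graphs satisfy $\Delta\le D\Lambda$ with $D=1$.
The proof splits $G$ into a bench and an amplifier.

We use the following bound, cf.~\cite{Hayes}.
If a graph with degrees at most $\Delta$ has an orientation with out-degrees at most $k$, its adjacency matrix is $\mathbf B+\mathbf B^\top$, where $\mathbf B$ has row sums at most $k$ and column sums at most $\Delta$.
Its norm is therefore at most $2\sqrt{k\Delta}$.
For a tree, this is $2\sqrt\Delta$.
For a finite graph of spectral radius $\Lambda$, orienting the edges while repeatedly deleting a vertex of least degree shows that some induced subgraph has
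\begin{equation}\label{eq:core}
\text{minimum degree}\ \ge\ \Lambda^2/(4\Delta).
\end{equation}

\begin{lemma}[Amplifier]\label{lem:amp}
For all $\delta\in(0,1]$ and $D\ge1$, there is $c>0$ such that the following holds for all large $\Delta$.
Let $G_2$ be connected, with degrees at most $\Delta$ and spectral radius $\Lambda_2\ge\Delta/(2D)$, let $\beta\Lambda_2\ge1+\delta/2$, and let $P$ be a nonempty set of its vertices.
There is an eventually periodic schedule on $G_2$, with zero net fields, that has this property.
If the initially active spins on the covering tree are independent, with mean $\zeta\ne0$ over $P$ and mean zero elsewhere, then \textup{1)} no active spin ever has a mean of the opposite sign to $\zeta$; and \textup{2)} some active spin has a mean of modulus above $c$ within $O(1+\log(1/|\zeta|))$ steps, where the implied constant may depend on $G_2$ and $\beta$.
\end{lemma}

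\emph{Proof:} By symmetry, let $\zeta>0$.
The process dominates the one with $\zeta=0$, whose active spins have mean zero, which gives 1).
For 2), we exhibit a bounded quantity that starts at a positive multiple of $\zeta$, and grows geometrically as long as all means are at most $c$.
We distinguish two cases by a constant $D'=D'(D)$, fixed in the first.

\emph{Case A: $\beta\Delta>D'$.}
By equation~\eqref{eq:core}, $G_2$ has an induced subgraph $G_3$ of minimum degree at least $\Delta/(16D^2)$.
Color its vertices uniformly at random by $0,1,2$.
The event that some color covers less than a quarter of the neighbors of a given vertex has probability $e^{-\Omega(\Delta)}$, and depends on at most $\Delta^2$ other such events.
By the local lemma~\cite{AS}, some coloring gives every vertex at least $\kappa\Delta$ neighbors of each color, where $\kappa\triangleq1/(64D^2)$.

Start with one active vertex of $P$, and move it along a path to a vertex of $G_3$ of color $0$.
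Call this time $0$; the active spins are still independent.
At each time $t\ge1$, activate the color $t\bmod 3$.
Tracing the inputs of a spin backwards lowers the color at each step, and hence never backtracks.
The inputs of each spin therefore depend on disjoint branches, and are independent.

Let $S$ be a sum of between $\kappa\Delta$ and $\Delta$ independent spins, whose means lie in $[0,\frac12]$ and add up to $M$.
With $\sigma\triangleq\max\{1/\beta,\sqrt\Delta\}$, we claim that, for some $c'=c'(D)\in(0,1]$,
\begin{equation}\label{eq:gain}
\E\{\tanh\beta S\}\ge c'\min\{1,M/\sigma\}.
\end{equation}
By monotonicity, we may assume $M\le\sigma$.
Raise the means from zero to their values.
The derivative with respect to one mean is $\frac12\E\{\tanh\beta(S'+1)-\tanh\beta(S'-1)\}$, where $S'$ sums the other spins, and it suffices to bound it below by $c'/\sigma$.

If $\sigma=1/\beta$, Chebyshev's inequality gives $|\beta S'|\le3$ with probability at least $\frac34$, so the derivative is at least $\frac34\beta\sech^24$.
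If $\sigma=\sqrt\Delta$, we use that the point probabilities of a sum of independent Bernoulli variables with variance $v$ are within $O(1/v)$ of the matching normal density~\cite{Pitman}.
Each value of $S'$ in $[-2\sigma,2\sigma]$ of the right parity thus has probability $\Omega(1/\sigma)$.
The sum over these values telescopes, so the derivative is $\Omega(\tanh(\beta\sigma)/\sigma)$, with $\beta\sigma\ge1$.
This proves equation~\eqref{eq:gain}.

Take $c\le c'/2$.
As long as all means are at most $c$, the minimum in equation~\eqref{eq:gain} must be $M/\sigma$.
Each active vertex feeds at least $\kappa\Delta$ others.
From time $1$ on, the sum of the means over the active vertices of $G_3$ is therefore multiplied at each step by at least
\begin{equation}
c'\kappa\Delta/\sigma=c'\kappa\min\{\beta\Delta,\sqrt\Delta\}.
\end{equation}
This is at least $2$ for $D'\triangleq2/(c'\kappa)$ and $\Delta\ge D'^2$.

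\emph{Case B: $\beta\Delta\le D'$.}
Near the threshold, no gain can be spared, so we keep all of $G_2$ active, from time $0$ on, and control the feedback.
Here, $o(1)$ vanishes as $\Delta\to\infty$, uniformly for given $\delta$ and $D$.

Let $x^+$ be the process, and $x^-$ the one with $-\zeta$ in place of $\zeta$, driven by the same noises, also at time $0$.
Then $x^-\le x^+$, and $x^-$ has the law of $-x^+$.
Put $\chi_u(t)\triangleq1\{x_u^+(t)\ne x^-_u(t)\}$ and
\begin{equation}
\phi_{uv}(t)\triangleq\operatorname{ess\,inf}\,\E\{\chi_u(t)\mid\text{noises outside }\T_{u\to v}\}.
\end{equation}
This number depends only on the directed edge of $G_2$ below $uv$, and $\phi_{uv}(0)=\zeta$ if $u$ lies over $P$.

Fix $u$, and let $\overline x$ be $x^+$ with $u$ held at $+1$, and $\underline x$ be $x^-$ with $u$ held at $-1$.
Then $\underline x\le x^-\le x^+\le\overline x$, and $\underline x$ has the law of $-\overline x$.
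For $y\in\partial u$, the spins $\overline x_y(t)$ and $\underline x_y(t)$ depend only on the noises in $\T_{y\to u}$.
By equation~\eqref{eq:dis} and the norm bound for trees,
\begin{equation}\label{eq:feedback}
\Pr\{\overline x_y(t)\ne x_y^+(t)\}\le\textstyle\sum_{k\ge1}(2\beta\sqrt\Delta)^k=o(1).
\end{equation}
Fix also $v\in\partial u$ and a time $t$.
For $u'\in\partial u\setminus\{v\}$, let
\begin{equation}
R_{u'}\triangleq2\beta+\beta\max\Big\{\big|\textstyle\sum_y\overline x_y(t)\big|,\big|\sum_y\underline x_y(t)\big|\Big\},
\end{equation}
where $y$ runs over $\partial u\setminus\{u',v\}$.
Each sum has independent terms.
If all means at time $t$ are at most $c$, equation~\eqref{eq:feedback} thus gives $\E\{R_{u'}^2\}\le2D'^2c^2+o(1)$, which is at most $\delta/8+o(1)$ for $c\le\sqrt\delta/(4D')$.

In both $x^+$ and $x^-$, the argument of $\tanh$ at $(u,t+1)$ lies in $[-R_{u'},R_{u'}]$, for every $u'$.
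By the mean value theorem, given all noises but $\xi_u(t+1)$, the probability that $\chi_u(t+1)=1$ is at least
\begin{equation}
\beta\textstyle\sum_{u'\in\partial u\setminus\{v\}}\chi_{u'}(t)\sech^2R_{u'}.
\end{equation}
The variable $R_{u'}$ depends only on noises that are outside $\T_{u'\to u}$ and inside $\T_{u\to v}$.
Condition each term first on the outside of $\T_{u'\to u}$, and then on the outside of $\T_{u\to v}$.
Since $\sech^2R\ge1-R^2$, this yields
\begin{equation}\label{eq:nb}
\phi_{uv}(t+1)\ge\beta\big(1-\tfrac\delta8-o(1)\big)\textstyle\sum_{u'\in\partial u\setminus\{v\}}\phi_{u'u}(t).
\end{equation}
The loss is purely multiplicative, so the bound remains useful for exponentially small $\zeta$.

Now let $u,v$ denote vertices of $G_2$, and let $\boldsymbol\pi>0$ be its Perron vector.
Put $\omega_{uv}\triangleq\max\{\pi_v-2\pi_u/\Lambda_2,0\}$ and $\lambda\triangleq\Lambda_2-2\Delta/\Lambda_2$.
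Then $\lambda\ge\Lambda_2-4D\ge\Lambda_2/2$, so
\begin{equation}
\textstyle\sum_{v\in\partial u\setminus\{u'\}}\omega_{uv}\ge\max\{\lambda\pi_u-\pi_{u'},0\}\ge\lambda\,\omega_{u'u}.
\end{equation}
By equation~\eqref{eq:nb}, the bounded sum $\sum\omega_{uv}\phi_{uv}(t)$, over the directed edges of $G_2$, is multiplied at each step by at least
\begin{equation}
\beta\lambda\big(1-\tfrac\delta8-o(1)\big)\ge\big(1+\tfrac\delta2\big)\big(1-\tfrac\delta8\big)-o(1)\ge1+\tfrac\delta4.
\end{equation}
It starts at a positive multiple of $\zeta$, as $\sum_{v\in\partial u}\omega_{uv}\ge\lambda\pi_u>0$.
Thus, $c\triangleq\min\{c'/2,\sqrt\delta/(4D')\}$ serves both cases.\hfill$\square$

\emph{Proof of Theorem~\ref{thm:hard}:}
We first split $G$.
By Stiebitz's theorem~\cite{Stiebitz}, the vertices of a graph of minimum degree at least $k+k'+1$ can be partitioned into two sets that induce minimum degrees at least $k$ and $k'$.
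Let $J\triangleq\lceil8/\delta\rceil$.
For large $\Delta_0$, equation~\eqref{eq:core} gives a subgraph of minimum degree at least $\Delta/(4D^2)\ge31J$.
Repeated splitting then gives $J$ disjoint induced subgraphs of minimum degree at least $30$.

Let $\boldsymbol\pi$ be the unit Perron vector of $G$.
One of these subgraphs, $G_1$, has $\sum_{i\in G_1}\pi_i^2\le1/J$.
Zeroing $\boldsymbol\pi$ on $G_1$ lowers $\boldsymbol\pi^\top\bA\boldsymbol\pi$ by at most $2\Lambda/J$.
Some component $G_2$ of $G-G_1$ thus has $\Lambda_2\ge(1-\delta/4)\Lambda$.
As $\beta\Lambda\ge\rho(\bN)\ge1+\delta$, it meets the conditions of Lemma~\ref{lem:amp}.
As $G$ is connected, some $p\in G_1$ has a nonempty set $P$ of neighbors in $G_2$.
By Lemma~\ref{lem:bench}, $p$ is the hub of a bench inside $G_1$.

Next, take a program of Lemma~\ref{lem:count}, let $M$ be the final mean of $U$, and let $z\in(-1,1)$ be rational.
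We compare $M$ with $z$.
After the program, create $X$ with mean $-\theta^2z$, and run \textsc{Merge}$(0)$ on $U$ and $X$ only until it reaches $p$, deactivating all other registers.
From the next step on, clamp everything outside $G_2$, and follow the schedule of Lemma~\ref{lem:amp}.
Its initially active spins have mean
\begin{equation}
\zeta=\tfrac12\theta^4\tanh(2\beta)\,(M-z)
\end{equation}
over $P$, and mean zero elsewhere.

These spins are independent within each component of the lifts of $G_2$, which is a covering tree of $G_2$.
Indeed, the spin at a lift of $p$ depends only on the noises in its own component of the lifts of $G_1$.
Two disjoint subtrees of a tree are joined by at most one edge, so distinct spins read from distinct components.

Suppose that $|M-z|\ge2^{-L-1}$, and let $\epsilon_0\triangleq c/2$.
Evaluate the FSPA to within $\epsilon_0$ at all active vertices of $G_2$, over the $O(L)$ steps given by Lemma~\ref{lem:amp}.
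Some answer has modulus above $\epsilon_0$, whereas an answer of the wrong sign has modulus at most $\epsilon_0$.
The answer of largest modulus therefore has the sign of $M-z$.

Finally, bisect $[-1,1]$ with this test.
It can err only if $|M-z|<2^{-L-1}$, so $M$ stays within $2^{-L-1}$ of the current interval.
After $L+2$ tests, $M$ is known to within $2^{-L}$.
Lemma~\ref{lem:count} then counts the independent sets of an arbitrary graph in polynomial time.\hfill$\square$

\emph{Remark:} Infinite fields are a convenience.
A spin at time $K$ depends on at most $\Delta^K$ spins, so replacing $-\infty$ by a negative field of size $O(K)$ changes its mean by at most $\epsilon_0/2$.
Theorem~\ref{thm:hard} thus holds for strictly positive factors, with $\epsilon_0$ halved.
Some condition on $G$ is necessary, since, on a fixed tree, the FSPA is exact, and hence easy to evaluate, whatever $\rho(\bN)$ is.

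\subsection{Low Temperatures}
If $\beta$ may grow with the input, the registers become reliable.
The covering tree then acts as the stack of an alternating pushdown automaton, cf.~\cite{LLS}, and the space bound of Lemma~\ref{lem:cover} is matched.

\begin{theorem}[Temperature as input]\label{thm:pspace}
Fix a graph with a bench, e.g., any graph of Theorem~\ref{thm:hard}, and any $\epsilon\in(0,1)$.
If $e^{2\beta}$ is given in binary with the input, evaluating the FSPA to within $\epsilon$ is PSPACE-hard, and is possible in polynomial space.
\end{theorem}

\emph{Proof:} The upper bound is Lemma~\ref{lem:cover}.
We reduce from the PSPACE-complete problem~\cite{SM} of deciding a formula $\mathsf Q_1w_1\cdots\mathsf Q_nw_n\,\Phi(w)$, with $\Phi$ in conjunctive normal form.
Read $a$ as false and $b$ as true.

Suppose first that every spin with an input equals the sign of its conditional mean.
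Identify a register with the set of $g\in\Gamma$ at which it is $+1$.
Then \textsc{Merge}$(\beta)$ is union, \textsc{Merge}$(-\beta)$ is intersection, and \textsc{Shift} is right multiplication.
For a constant $k$, create a random set $S$ of density $\eta\triangleq4^{-n-k}$.
With $W_l\subseteq\{a,b\}^n$ the set of words that satisfy the literal $l$, compute
\begin{equation}
F_n\triangleq\textstyle\bigcap_{\text{clauses}}\ \bigcup_{l\in\text{clause}}SW_l,
\end{equation}
building each $SW_l$ letter by letter.
This takes one register for $S$, two accumulators and two working registers.
For $j=n,\dots,1$, let $F_{j-1}$ be the union of $F_ja^{-1}$ and $F_jb^{-1}$ if $\mathsf Q_j=\exists$, and their intersection otherwise.
Thus, $g\in F_0$ if and only if $\mathsf Q_1w_1\cdots\mathsf Q_nw_n\,(gw\in F_n)$.
By further shifts and unions, output the set of $g$ such that $gu\in F_0\cap S$ for some $u\in\{a,b\}^{2n+3k}$.

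If the formula is true, then $S\subseteq F_0$, so $g$ is output with probability at least $1-e^{-2^k}\ge1-2^{-k}$.
If it is false, then $g\in F_0\cap S$ requires a second element of $S$ among the at most $4^n$ points $gww'^{-1}$, with $w\ne w'$ in $\{a,b\}^n$.
The output probability is then at most $2^{2n+3k}4^n\eta^2=2^{-k}$.

In the actual dynamics, every spin with an input has an argument of modulus at least $\beta$, so it errs with probability at most $e^{-2\beta}$.
The length $K$ is polynomial and does not depend on $\beta$.
Setting $e^{2\beta}=2^k\Delta^K$ changes the output with probability at most $2^{-k}$.
The output mean is therefore within $2^{2-k}$ of $+1$ if the formula is true, and of $-1$ otherwise.
It remains to choose $k$ with $2^{2-k}<1-\epsilon$.\hfill$\square$

\section{Example: Large Regular Networks}\label{sec:example}
Let $G$ be $d$-regular without $4$-cycles, e.g., the incidence graph of a projective plane of order $d-1$.
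Replace each vertex by a group of $n$ nodes, which share its field, and each edge by an independent, uniformly random perfect matching between two groups.
This \emph{random lift} is a sparse $d$-regular network, of the kind used for protograph codes.
Exploring it to depth $K$ from one node reveals boundedly many edges, each of which closes a cycle with probability $O(1/n)$.
By Lemma~\ref{lem:cover}, the mean spin of group $i$ at time $K$ thus tends to $m_i(K)$ as $n\to\infty$.
Theorems~\ref{thm:easy} and~\ref{thm:hard} give the following.

\begin{corollary}
For every $\delta\in(0,1]$, there are $d_0$ and $\epsilon_0>0$ such that, for every such $G$ with $d\ge d_0$ and every fixed $\beta$ with $e^{2\beta}$ rational, this limit can be computed to inverse-polynomial accuracy in polynomial time if $d\tanh\beta<1$, and is \#P-hard to approximate to within $\epsilon_0$ if $d\tanh\beta\ge1+\delta$.
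\end{corollary}

For large $d$, the threshold thus agrees with the equilibrium critical point $(d-1)\tanh\beta=1$ of the ferromagnet on the tree.
In the hard regime, every polynomial-time method errs by more than $\epsilon_0$ on some inputs, unless all of \#P can be computed in randomized polynomial time.
This covers finite-memory closures, matrix-product messages of polynomial bond dimension and precision, and simulations with polynomially many particles or nodes.
The hard inputs are worst-case ones, with exponentially small biases, so this does not contradict the observed accuracy of such methods on typical inputs.

The two orders of factoring and sampling compared in~\cite{RA} also differ sharply here.
With one variable node per spin, the SPA treats the inputs of equation~\eqref{eq:dyn} as independent.
It takes $O(K)$ operations, but misses the correlation~\eqref{eq:pair}, and is inexact even on a path of three vertices.
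Keeping the waveforms whole restores exactness on trees and on large random lifts, and the correlations thereby retained are what makes the result hard to compute.

\section{Conclusion}
For driven kinetic Ising ferromagnets on graphs without $4$-cycles and with comparable degrees, we answered the question of Section~\ref{sec:intro} up to a window that closes as the degree grows: the FSPA can be evaluated in polynomial time if $\rho(\bN)<1$, and is \#P-hard to approximate if $\rho(\bN)\ge1+\delta$.
The exact threshold at a fixed degree, uniformly bounded fields, and continuous-time updates remain open.

\end{document}
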